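\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Rank}{Rank}

\title{Lagrangian duality without surjectivity for stochastic LQ problems with terminal state constraints: an exact Riccati criterion for deterministic analytic coefficients}
\author{Claude}
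\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic linear quadratic problem under the almost sure constraint $MX(T)=b$. Zhang and Zhang obtained a saddle point of the Lagrangian, and convergence of the augmented Lagrangian method (ALM), when the cost is uniformly convex and $u\mapsto MX(T)$ is onto. We determine the exact scope of the duality theorem when $M$ is deterministic and the coefficients of the state equation are deterministic and analytic in time. The weights and the target may be random. For a uniformly convex cost, three statements are then equivalent: every feasible target has a saddle point; the ALM converges linearly for every feasible target; an explicit matrix Riccati equation has a regular solution, which is a rank and kernel condition. If the last one holds, uniform convexity is needed only along the constraint, provided the Lagrangian is augmented. For constant coefficients the criterion holds exactly below a critical horizon, which can be finite, whereas surjectivity is equivalent to a rank condition independent of the horizon. For bounded random coefficients the first two statements are equivalent to closedness of the set of feasible targets.
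\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a complete probability space carrying a scalar Brownian motion $W$, with augmented natural filtration $\mathbb F=\{\F_t\}$. A control $u\in L^2_{\mathbb F}(0,T;\R^m)$ and an initial datum $x\in\R^n$ determine the state $X=X^{x,u}$ through
\begin{equation}\label{sys}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=x.
\end{equation}
The cost is
\[
J(u)=\frac12\E\Big[\int_0^T\big(\langle QX,X\rangle+\langle Ru,u\rangle\big)dt+\langle GX(T),X(T)\rangle\Big].
\]
Given an $\ell\times n$ matrix $M$ and a target $b\in L^2_{\F_T}(\Omega;\R^\ell)$, we consider the problem
\begin{equation}\tag{CSLQ}
\text{minimize } J(u)\quad\text{subject to}\quad MX^{x,u}(T)=b\ \text{ a.s.}
\end{equation}
All the matrices are bounded and, unless stated otherwise, random. The datum $x$ is fixed, and $b$ is called \emph{feasible} if some control satisfies the constraint.

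For the unconstrained problem with random coefficients and a uniformly convex cost, see Sun, Xiong and Yong \cite{SXY}. Problems with a fixed terminal state were solved for controllable systems by Wang, Yang, Yong and Yu \cite{WYYY} and by Bi, Sun and Xiong \cite{BSX}. Ackermann, Kruse, Petrov and Popier \cite{AKPP} treated a random terminal subspace for a state without diffusion.

Our starting point is the paper of H.~Zhang and X.~Zhang \cite{ZZ}. They assume that $J$ is uniformly convex and that every target is feasible. They prove that the Lagrangian has a saddle point \cite[Theorem 3.1]{ZZ}, and that the controls produced by the augmented Lagrangian method (ALM) converge strongly, with no rate \cite[Theorem 4.1]{ZZ}.

Hilbert space theory shows which part of this depends on surjectivity. Convergence of the ALM without a rate needs no multiplier; see Frick and Scherzer \cite{FS} and Tan \cite{Tan}. Existence of multipliers for all data amounts to closedness of the range of the constraint operator \cite[Theorem 3.3]{Tan}. The remaining question is therefore to decide, from $A,B,C,D,M$ and $T$, whether $u\mapsto MX^{0,u}(T)$ has closed range. This range lies in an infinite-dimensional space, and it fails to be closed already for $dX=u\,dt$.

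The closest results we know concern surjectivity or density. For constant coefficients and $M=I_n$, Peng \cite{Peng} found a rank condition for surjectivity, and L\"u and Wang \cite{LW} recently classified exact, null and approximate controllability. For a partial constraint, Wang and Yu \cite{WY} gave rank conditions ensuring controllability, a connection with forward-backward equations, and equivalent formulations by observability inequalities and a random Gramian. An observability criterion is also proved in \cite{ZZ}. Closedness of spaces of stochastic integrals, with a different class of integrands, was characterized by Delbaen, Monat, Schachermayer, Schweizer and Stricker \cite{DMSSS}.

We prove the following.
\begin{enumerate}[(i)]
\item For bounded random coefficients, surjectivity can be replaced by closed range. Uniform convexity is then needed only along the constraint, if the penalty parameter is large enough. The ALM converges linearly in both controls and multipliers. For a uniformly convex cost, closed range is also necessary for saddle points, or any fixed rate, at all feasible targets (Theorems \ref{th-dual} and \ref{th-alm}).
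\item Let $M$ be deterministic and let $A,B,C,D$ be deterministic and analytic in time. Then the range is closed if and only if the Riccati equation \eqref{ric} has a regular solution. No rank assumption is made on $D$, $M$ or $MD$. This gives our main result, Theorem \ref{th-main}. Piecewise analytic coefficients are handled by finitely many repetitions of the test (Theorem \ref{th-closed}).
\item In the analytic setting of (ii), surjectivity is equivalent to the rank condition \eqref{rank}. For constant coefficients this condition does not involve $T$, while the range is closed exactly when $T<T^*$, for a critical horizon $T^*\in[0,\infty]$. If also $M=I_n$, closedness reduces to an inclusion of subspaces (Theorems \ref{th-onto} and \ref{th-const}).
\end{enumerate}
The proofs of (i) adapt classical Hilbert space arguments \cite{FG,IK,Tan,DH}, and we claim no novelty for that technique. The new part is (ii) and (iii). Example \ref{ex1} also shows that the rank condition stated in \cite[Theorem 5.3]{ZZ} is neither necessary nor sufficient for surjectivity when $\ell<n$. We do not obtain a finite-dimensional test for general random coefficients.

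Section 2 fixes the assumptions. Sections 3 and 4 treat duality and the ALM, and Section 5 characterizes the closed range condition.

\section{Preliminaries and assumptions}

Put $\cU=L^2_{\mathbb F}(0,T;\R^m)$ and $\cY=L^2_{\F_T}(\Omega;\R^\ell)$. All $L^2$ norms are written $\|\cdot\|$. For a subspace $V\subset\R^\ell$, the space of $V$-valued elements of $\cY$ is $\cY(V)$. We write $P_V$ for the orthogonal projection onto $V$ and $\dagger$ for the Moore--Penrose inverse. Empty matrices are allowed. The standing assumptions are:
\begin{enumerate}
\item[(A1)] $A,B,C,D$ are bounded and progressively measurable.
\item[(A2)] $Q,R$ are bounded, symmetric and progressively measurable; $G,M$ are bounded and $\F_T$-measurable; $G$ is symmetric.
\end{enumerate}
We use the standard well-posedness of linear forward and backward equations (see \cite{LZ}). In particular, if $dY=(a_1Y+a_2Z+g)dt+Z\,dW$ with $a_1,a_2$ bounded, then
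\begin{equation}\label{bsde}
\E\sup_t|Y(t)|^2+\E\int_0^T|Z|^2dt\le c\,\E|Y(T)|^2+c\,\E\Big(\int_0^T|g|\,dt\Big)^2.
\end{equation}

Define the bounded operator $\Gamma:\cU\to\cY$ by $\Gamma u=MX^{0,u}(T)$. The constraint reads $\Gamma u=\beta$, where $\beta=b-MX^{x,0}(T)$. By It\^o's formula,
\begin{equation}\label{adj}
\Gamma^*\lambda=B^\top\varphi_\lambda+D^\top\psi_\lambda,\qquad
d\varphi_\lambda=-(A^\top\varphi_\lambda+C^\top\psi_\lambda)dt+\psi_\lambda dW,\quad \varphi_\lambda(T)=M^\top\lambda.
\end{equation}
Also $J(u)=\frac12\langle\cA u,u\rangle+\langle f,u\rangle+J(0)$, with $\cA$ bounded and self-adjoint and $f\in\cU$. Set $a=\|\cA\|$ and $\cA_\rho=\cA+\rho\Gamma^*\Gamma$. The other hypotheses of \cite{ZZ} are:
\begin{enumerate}
\item[(A3)] For some $\delta>0$, $\langle\cA v,v\rangle\ge2\delta\|v\|^2$ for all $v\in\cU$.
\item[(A4)] $\Ran\Gamma=\cY$.
\end{enumerate}
We weaken them to:
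\begin{enumerate}
\item[(A3$'$)] For some $\delta>0$, $\langle\cA v,v\rangle\ge2\delta\|v\|^2$ for all $v\in\ker\Gamma$.
\item[(A4$'$)] $\Ran\Gamma$ is closed.
\end{enumerate}

\begin{definition}
A bounded operator $\Lambda$ between Hilbert spaces has \emph{gap} $\gamma>0$ if $\|\Lambda^*\Lambda w\|\ge\gamma\|\Lambda w\|$ for all $w$.
\end{definition}
This means that the spectrum of $\Lambda^*\Lambda$ misses $(0,\gamma^2)$. Equivalently, every $y\in\Ran\Lambda$ has a preimage of norm at most $\|y\|/\gamma$. So the range is closed exactly when there is a gap. Under (A4$'$), $\gamma$ denotes a gap of $\Gamma$.

\begin{lemma}\label{lem-conv}
Assume (A1) and (A2). If (A3$'$) and (A4$'$) hold, then
\begin{equation}\label{conv}
\cA_{\rho_0}\ge\alpha I\quad\text{for some }\rho_0\ge0\text{ and }\alpha>0.
\end{equation}
Under (A3), this holds with $\rho_0=0$. Whenever \eqref{conv} holds, each feasible target has a unique optimal control $\bar u$, characterized by
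\begin{equation}\label{opt}
\Gamma\bar u=\beta,\qquad \cA\bar u+f\perp\ker\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
Write $u=v+w$ with $v\in\ker\Gamma$ and $w\perp\ker\Gamma$. Then $\|\Gamma u\|\ge\gamma\|w\|$, and
\[
\langle\cA u,u\rangle\ge2\delta\|v\|^2-2a\|v\|\|w\|-a\|w\|^2\ge\delta\|v\|^2-(a+a^2/\delta)\|w\|^2.
\]
So we may take $\alpha=\delta$ and $\rho_0=(\delta+a+a^2/\delta)/\gamma^2$. On the closed affine set $\{\Gamma u=\beta\}$, the cost differs by a constant from the strongly convex functional $J(u)+\frac{\rho_0}2\|\Gamma u\|^2$. This gives the last assertion.
\end{proof}

\section{Lagrangian duality}

For $\rho\ge0$ let
\[
L_\rho(u,\lambda)=J(u)+\langle\lambda,\Gamma u-\beta\rangle+\frac\rho2\|\Gamma u-\beta\|^2,\qquad d_\rho(\lambda)=\inf_{u\in\cU}L_\rho(u,\lambda).
\]
The ordinary Lagrangian is $L_0$. The dual problem is to maximize $d_\rho$ over $\cY$, and strong duality means $\sup d_\rho=J(\bar u)$. A pair $(u^*,\lambda^*)$ is a saddle point if $L_\rho(u^*,\lambda)\le L_\rho(u^*,\lambda^*)\le L_\rho(u,\lambda^*)$ for all $u,\lambda$.

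\begin{theorem}\label{th-dual}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item Let (A3$'$) and (A4$'$) hold, and let $b$ be feasible. There is a unique $\bar\lambda\in\Ran\Gamma$ with $\cA\bar u+f+\Gamma^*\bar\lambda=0$. Let $\rho\ge0$ satisfy $\cA_\rho\ge0$; this covers all $\rho\ge\rho_0$, and $\rho=0$ if $J$ is convex. Then $(\bar u,\bar\lambda)$ is a saddle point of $L_\rho$, strong duality holds, and the dual solutions form the set $\bar\lambda+\ker\Gamma^*$.
\item Let \eqref{conv} hold and (A4$'$) fail. Strong duality still holds for $\rho\ge\rho_0$ and all feasible targets. However, for some feasible target no $L_\rho$ has a saddle point.
\end{enumerate}
\end{theorem}
\begin{proof}
With $g_\lambda=\cA\bar u+f+\Gamma^*\lambda$, we have
\begin{equation}\label{expand}
L_\rho(\bar u+v,\lambda)=J(\bar u)+\langle g_\lambda,v\rangle+\tfrac12\langle\cA_\rho v,v\rangle.
\end{equation}

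(i) By the closed range theorem, $\Gamma^*$ maps $\Ran\Gamma$ bijectively onto $(\ker\Gamma)^\perp$. So \eqref{opt} determines $\bar\lambda$. By \eqref{expand}, $d_\rho(\lambda)\le L_\rho(\bar u,\lambda)=J(\bar u)$, with equality exactly when $g_\lambda=0$. All the claims follow.

(ii) For $\rho\ge\rho_0$, \eqref{expand} gives $d_\rho(\lambda)=J(\bar u)-\frac12\langle\cA_\rho^{-1}g_\lambda,g_\lambda\rangle$. Since $\Ran\Gamma^*$ is dense in $(\ker\Gamma)^\perp$, the supremum is $J(\bar u)$.

As $\Ran\Gamma^*$ is not closed, there is $g\in(\ker\Gamma)^\perp\setminus\Ran\Gamma^*$. Put $\bar u=\cA_{\rho_0}^{-1}(g-f)$ and $b=MX^{x,\bar u}(T)$. Then $\cA\bar u+f=g-\rho_0\Gamma^*\Gamma\bar u$. Hence $\bar u$ is the optimal control, and $g_\lambda\ne0$ for every $\lambda$. The first component of a saddle point is feasible and optimal, so it equals $\bar u$. By \eqref{expand} the second would satisfy $g_\lambda=0$, which is impossible.
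\end{proof}

\section{Augmented Lagrangian method}

Starting from $\lambda^0\in\cY$, the ALM computes
\[
u^{k+1}=\operatorname*{argmin}_{u\in\cU}L_\rho(u,\lambda^k),\qquad \lambda^{k+1}=\lambda^k+r^k\big(MX^{x,u^{k+1}}(T)-b\big).
\]
Under \eqref{conv} we take
\begin{equation}\label{steps}
\rho>\rho_0,\qquad 0<\underline r\le r^k\le\bar r\le2(\rho-\rho_0).
\end{equation}
For $\rho_0=0$ this includes all the steps allowed in \cite{ZZ}. Let $\langle u,v\rangle_\rho=\langle\cA_\rho u,v\rangle$. Its norm $\|\cdot\|_\rho$ is equivalent to $\|\cdot\|$.

\begin{theorem}\label{th-alm}
Assume (A1), (A2), \eqref{conv} and \eqref{steps}.
\begin{enumerate}[(i)]
\item If (A4$'$) holds, there is $q<1$, independent of $x,b,\lambda^0$, such that for every feasible target
\[
\|u^{k+1}-\bar u\|_\rho\le q^k\|u^1-\bar u\|_\rho,\qquad
\|\lambda^k-\lambda^\infty\|\le\gamma^{-1}\|\cA_\rho\|^{1/2}q^k\|u^1-\bar u\|_\rho,
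\]
where $\lambda^\infty=\bar\lambda+P_{\ker\Gamma^*}\lambda^0$. If $r^k\equiv\rho>2\rho_0$, one can take
\[
q=\max\Big\{\frac a{a+\rho\gamma^2},\ \frac{\rho_0}{\rho-\rho_0}\Big\}.
\]
\item If (A4$'$) fails, $u^k\to\bar u$ for every feasible target. But for each positive sequence $\varepsilon_k\to0$, some feasible target has $\sup_k\|u^k-\bar u\|/\varepsilon_k=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The minimizer $u^{k+1}$ satisfies
\begin{equation}\label{iter}
\cA_\rho u^{k+1}+f+\Gamma^*\lambda^k-\rho\Gamma^*\beta=0.
\end{equation}
Put $e^k=u^k-\bar u$ and $\cT=\cA_\rho^{-1}\Gamma^*\Gamma$. Let $\mathcal V$ be the orthogonal complement of $\ker\Gamma$ for $\langle\cdot,\cdot\rangle_\rho$. By \eqref{opt} and \eqref{iter},
\[
e^1\in\mathcal V,\qquad e^{k+2}=(I-r^k\cT)e^{k+1}.
\]
On $\mathcal V$, the operator $\cT$ is injective and self-adjoint for this inner product, and $\langle\cT u,u\rangle_\rho=\|\Gamma u\|^2$. By \eqref{conv}, its spectrum lies in $[0,\mu_+]$, where
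\[
\mu_+=\frac{\|\Gamma\|^2}{\alpha+(\rho-\rho_0)\|\Gamma\|^2}<\frac1{\rho-\rho_0}.
\]

(i) Each $u\in\mathcal V$ minimizes $\|\cdot\|_\rho$ on $u+\ker\Gamma$. This set contains an element of norm at most $\|\Gamma u\|/\gamma$. Hence $\|u\|_\rho^2\le(\rho+a/\gamma^2)\|\Gamma u\|^2$, that is, $\cT\ge\mu_-:=(\rho+a/\gamma^2)^{-1}$ on $\mathcal V$. The first estimate follows with
\[
q=\max\{0,\ 1-\underline r\mu_-,\ \bar r\mu_+-1\}<1.
\]
For $\underline r=\bar r=\rho$ this is at most the stated value. Moreover $\lambda^k-\lambda^\infty\in\Ran\Gamma$, and \eqref{iter} gives $\Gamma^*(\lambda^k-\lambda^\infty)=-\cA_\rho e^{k+1}$. The gap inequality yields the second estimate.

(ii) The polynomials $\pi_k(\mu)=\prod_{j<k}(1-r^j\mu)$ are bounded by $1$ in modulus on $[0,\mu_+]$ and tend to $0$ on $(0,\mu_+]$. So $e^{k+1}=\pi_k(\cT)e^1\to0$ by the spectral theorem.

For $w\in\mathcal V$, the control $w-\cA_\rho^{-1}f$ is optimal for the target that it reaches, by \eqref{opt}. Denote the errors for this target by $e^k(w)$. From \eqref{iter},
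\[
e^{k+1}(w)-e^{k+1}(0)=-\pi_k(\cT)(I-\rho\cT)w.
\]
Since $\Ran\Gamma$ is not closed, $0$ is in the spectrum of $\cT|_{\mathcal V}$. The operators on the right therefore have norm at least $1$. By the uniform boundedness principle, $e^k(w)/\varepsilon_k$ is unbounded for some $w$.
\end{proof}

\section{The characterization of condition (A4$'$)}

Throughout this section we assume (A1) and:
\begin{enumerate}
\item[(A5)] $M$ is deterministic. For some $\tau\in[0,T)$, the coefficients $A,B,C,D$ agree on $[\tau,T]$ with deterministic functions that are real analytic in a neighbourhood of $[\tau,T]$.
\end{enumerate}
The main case is $\tau=0$. A \emph{trajectory on $[s,T]$} is a pair $(X,u)$ solving the equation in \eqref{sys} on $[s,T]$, with $u\in L^2_{\mathbb F}(s,T;\R^m)$ and $X(s)\in L^2_{\F_s}(\Omega;\R^n)$.

Let $\nu=\Rank(MD(T))$. After an orthogonal change of coordinates in $\R^\ell$,
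\[
M=\begin{pmatrix}M_1\\M_2\end{pmatrix},\qquad M_1\in\R^{\nu\times n},\qquad \Rank(M_1D(T))=\nu,\qquad M_2D(T)=0.
\]
We write $y=(y_1,y_2)$ accordingly and identify $\R^\nu$ with $\R^\nu\times\{0\}$. Fix any $U\in\R^{m\times\nu}$ with $M_1D(T)U=I_\nu$, and consider the ordinary differential equation
\begin{equation}\label{N}
\dot N=-NA+KNC,\qquad N(T)=M_1,\qquad\text{where } K=NBU(NDU)^{-1}.
\end{equation}
It has an analytic solution, with $NDU$ invertible, on some $[t_0,T]$ with $\tau<t_0<T$. Put $H=NB-KND$, so that $HU=0$. Along any trajectory on a subinterval $[s,T]$, the processes $Y=NX$ and $Z=N(CX+Du)$ satisfy
\begin{equation}\label{Y}
dY=(KZ+Hu)\,dt+Z\,dW,\qquad Y(T)=M_1X(T).
\end{equation}
This combines Peng's reduction to a backward equation \cite{Peng} with the decoupling of linear forward-backward systems \cite{MY}.

Let $K_i$ and $H_i$ be the $i$th derivatives of $K$ and $H$ at $T$. They are computed recursively from \eqref{N}. In the spirit of \cite{Peng,SM}, define
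\begin{equation}\label{V}
V=\Ran\big[\,K_{i_1}\cdots K_{i_j}H_i\ :\ 0\le j<\nu,\ \ i,i_1,\dots,i_j\ge0\,\big]\subset\R^\nu.
\end{equation}
Longer products add nothing, for reasons of dimension. By analyticity, $V$ is the smallest subspace that contains $\Ran H(t)$ and is invariant under $K(t)$ for all $t\in[t_0,T]$. Put
\[
\bar M=(I_\ell-P_V)M,\qquad p=\nu-\dim V=\Rank(\bar MD(T)).
\]

For a symmetric matrix $\Pi$, write $\Delta=D^\top\Pi D$ and $S=B^\top\Pi+D^\top\Pi C$. Our criterion uses the following generalized Riccati equation, of the type introduced in \cite{AMZ}:
\begin{equation}\label{ric}
\dot\Pi+\Pi A+A^\top\Pi+C^\top\Pi C-S^\top\Delta^\dagger S=0,\qquad \Pi(T)=\bar M^\top\bar M.
\end{equation}
It does not involve the cost.

\begin{definition}
A symmetric $C^1$ solution of \eqref{ric} on an interval ending at $T$ is \emph{regular} if, at every point of the interval,
\[
\Delta\ge0,\qquad \Rank\Delta=p,\qquad \ker\Delta\subset\ker(\Pi B)\cap\ker(\Pi D).
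\]
\emph{Condition (R)} is the existence of a regular solution on $[\tau,T]$.
\end{definition}

For a regular solution, $S=\Delta\Delta^\dagger S$, and $\Theta=-\Delta^\dagger S$ is continuous. Completing the square in It\^o's formula gives, for every trajectory on $[s,T]$,
\begin{equation}\label{square}
\E|\bar MX(T)|^2=\E\langle\Pi(s)X(s),X(s)\rangle+\E\int_s^T\big|\Delta^{1/2}(u-\Theta X)\big|^2dt.
\end{equation}
Thus $\langle\Pi(s)\xi,\xi\rangle$ is the minimum of $\E|\bar MX(T)|^2$ given $X(s)=\xi$. In particular, the regular solution is unique. Let $\Psi_s$ be the transition matrix from $s$ to $T$ under the feedback $u=\Theta X$, which is a.s.\ invertible. Taking $u=\Theta X$, and then $u=0$, we get
\begin{equation}\label{rep}
0\le\Pi(s)=\E\big[\Psi_s^\top\bar M^\top\bar M\Psi_s\big]\le c_0I_n,
\end{equation}
where $c_0$ depends only on $T$, $M$ and the bounds in (A1).

Let the columns of $O\in\R^{\nu\times p}$ be an orthonormal basis of $\R^\nu\ominus V$. On $[t_0,T]$ put
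\[
\bar N=O^\top N,\qquad F=(\bar ND)^\dagger.
\]
The matrix $\bar ND$ has full row rank. Hence $F$ is analytic, $\bar NDF=I_p$, and $I_m-F\bar ND$ is the orthogonal projection onto $\ker(\bar ND)$.

The first lemma describes the block $M_1X(T)$. Its second part uses the Gramian construction of \cite{LP,WYYY}.

\begin{lemma}\label{lem-block}
Let $s\in[t_0,T)$.
\begin{enumerate}[(i)]
\item A trajectory on $[s,T]$ has $M_1X(T)\in V$ a.s.\ if and only if $\bar N(s)X(s)=0$ and $\bar N(CX+Du)=0$ a.e.
\item For each $z\in\cY(V)$ there is $u\in\cU$, vanishing on $[0,s)$, with $M_1X^{0,u}(T)=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $O^\top H=0$ and $O^\top K=O^\top KOO^\top$. By \eqref{Y}, the pair $(\bar Y,\bar Z)=(O^\top Y,O^\top Z)$ solves $d\bar Y=O^\top KO\bar Z\,dt+\bar Z\,dW$. If $\bar Y(T)=0$, the pair vanishes by \eqref{bsde}. The converse follows by integrating forward.

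(ii) Let $d\Phi=-\Phi K\,dW$ with $\Phi(s)=I_\nu$. This process is independent of $\F_s$ and has the orthogonal expansion
\[
\Phi(t)=\sum_{j\ge0}(-1)^j\int_{s<s_1<\dots<s_j<t}K(s_1)\cdots K(s_j)\,dW(s_1)\cdots dW(s_j).
\]
In particular $\Phi(t)V\subset V$. Put $\mathcal G=\E\int_s^T\Phi HH^\top\Phi^\top dt$. If $\mathcal G\xi=0$, the expansion gives
\[
\xi^\top K(s_1)\cdots K(s_j)H(t)=0\qquad(s<s_1<\dots<s_j<t<T).
\]
By analyticity this holds for all arguments in $[t_0,T]$, so $\xi\perp V$. Hence $V\subset\Ran\mathcal G$.

The vector $\zeta=\E[\Phi(T)z\,|\,\F_s]$ is $V$-valued. By independence, $\zeta$ and $v=H^\top\Phi^\top\mathcal G^\dagger\zeta$ are square integrable. Solve $dY=(KZ+Hv)dt+Z\,dW$, $Y(T)=z$, on $[s,T]$. It\^o's formula for $\Phi Y$ gives $Y(s)=\zeta-\mathcal G\mathcal G^\dagger\zeta=0$. Now start from $X(s)=0$ and apply the feedback
\[
u=v+U(NDU)^{-1}(Z-NCX-NDv).
\]
Then $N(CX+Du)=Z$ and $Hu=Hv$. By \eqref{Y}, $NX=Y$, and so $M_1X(T)=z$.
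\end{proof}

\begin{lemma}\label{lem-reach}
Under (R), for each $s<T$ and $z\in\cY(V)$ there is $u\in\cU$, vanishing on $[0,s)$, with $\Gamma u=z$.
\end{lemma}
\begin{proof}
Let $t\in[t_0,T)$ and $\eta\in\ker\Delta(t)$. By \eqref{square}, the feedback $u=\Theta X$ steers $X(t)=D(t)\eta$ to $\bar MX(T)=0$. Lemma \ref{lem-block}(i) then gives $\bar N(t)D(t)\eta=0$. Both matrices have rank $p$, so $\ker\Delta=\ker(\bar ND)$ on $[t_0,T)$.

We may assume $s\ge t_0$. Take $u$ from Lemma \ref{lem-block}(ii), with state $X$. On $[s,T]$ put
\[
v'=F\bar ND(u-\Theta X),\qquad v''=u-\Theta X-v'\in\ker\Delta.
\]
Then $X=X'+X''$, where $X'$ and $X''$ start from $0$ at time $s$ with controls $\Theta X'+v'$ and $\Theta X''+v''$. By \eqref{square}, $\bar MX''(T)=0$. Hence $M_1X'(T)\in V$, and Lemma \ref{lem-block}(i) gives
\[
v'=F\bar NDv'=-F\bar N(C+D\Theta)X'.
\]
So $X'$ solves a homogeneous linear equation from $0$, and it vanishes. Thus $\bar MX(T)=0$, which means that $MX(T)=(z,0)$.
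\end{proof}

For the converse direction we enlarge the control by an impulse. For $s\in(\tau,T)$ let
\[
\cW_s=L^2_{\F_s}(\Omega;\R^m)\times L^2_{\mathbb F}(s,T;\R^m),\qquad \Gamma_s(\eta,u)=MX(T),
\]
where $(X,u)$ is the trajectory with $X(s)=D(s)\eta$. With the notation of \eqref{adj},
\[
\Gamma_s^*\lambda=\big(D(s)^\top\varphi_\lambda(s),\ (B^\top\varphi_\lambda+D^\top\psi_\lambda)|_{[s,T]}\big).
\]
The key fact is that the gap of $\Gamma$ passes to these operators with no loss, however short $[s,T]$ is.

\begin{lemma}\label{lem-gap}
If $\Gamma$ has gap $\gamma$, then so does $\Gamma_s$ for every $s\in(\tau,T)$.
\end{lemma}
\begin{proof}
Let $\mathbb F^s$ be the augmented filtration of $W(t)-W(s)$, $t\ge s$. Let $\cW^\circ\subset\cW_s$ consist of the pairs with $\eta$ deterministic and $u$ adapted to $\mathbb F^s$. Let $\cY^\circ\subset\cY$ consist of the $\F^s_T$-measurable vectors. As the coefficients are deterministic on $[s,T]$, we have $\Gamma_s\cW^\circ\subset\cY^\circ$ and $\Gamma_s^*\cY^\circ\subset\cW^\circ$. For an orthonormal basis $\{\theta_i\}$ of $L^2_{\F_s}(\Omega;\R)$, independence gives
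\[
\cW_s=\bigoplus_i\theta_i\cW^\circ,\qquad \cY=\bigoplus_i\theta_i\cY^\circ,\qquad \Gamma_s(\theta_iw)=\theta_i\Gamma_sw\quad(w\in\cW^\circ).
\]
So $\Gamma_s$ is an orthogonal sum of copies of its restriction to $\cW^\circ$, and it suffices to treat this restriction.

For $0<h<s-\tau$ put $\chi_h=h^{-1/2}(W(s)-W(s-h))$. Multiplication by $\chi_h$ is an isometry from $\cY^\circ$ into $\cY$. Likewise,
\[
\iota_h(\eta,u)=h^{-1/2}\eta\,\mathbf 1_{[s-h,s)}+\chi_hu\,\mathbf 1_{[s,T]}
\]
is an isometry from $\cW^\circ$ into $\cU$. We claim that, for fixed $w=(\eta,u)\in\cW^\circ$ and $\lambda\in\cY^\circ$,
\begin{equation}\label{inter}
\|\Gamma\iota_hw-\chi_h\Gamma_sw\|\to0,\qquad \|\Gamma^*(\chi_h\lambda)-\iota_h\Gamma_s^*\lambda\|\to0\qquad(h\to0).
\end{equation}

The state $X_h=X^{0,\iota_hw}$ vanishes before $s-h$ and is bounded in $L^2(\Omega)$, uniformly in $t$ and $h$. Therefore, in $L^2(\Omega)$,
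\[
X_h(s)=h^{-1/2}\int_{s-h}^sD(t)\eta\,dW+O(h^{1/2})=\chi_hD(s)\eta+o(1).
\]
Linearity and stability on $[s,T]$ give the first limit.

On $[s,T]$, the solution of \eqref{adj} for $\chi_h\lambda$ is $\chi_h(\varphi_\lambda,\psi_\lambda)$, and $\varphi_\lambda(s)$ is deterministic. On $[0,s]$, compare this solution with
\[
\tilde\psi=h^{-1/2}\varphi_\lambda(s)\mathbf 1_{[s-h,s)},\qquad \tilde\varphi(t)=\int_0^t\tilde\psi\,dW.
\]
The values at $s$ agree. The difference solves a linear backward equation with source $g=-A^\top\tilde\varphi-C^\top\tilde\psi$, and $\E(\int_0^s|g|dt)^2=O(h)$. By \eqref{bsde} the difference tends to $0$. Since $\|\tilde\varphi\|\to0$ and $D$ is continuous at $s$, the second limit follows.

Applying \eqref{inter} with $\lambda=\Gamma_sw$, we conclude that
\[
\|\Gamma_s^*\Gamma_sw\|=\lim_{h\to0}\|\Gamma^*\Gamma\iota_hw\|\ge\gamma\lim_{h\to0}\|\Gamma\iota_hw\|=\gamma\|\Gamma_sw\|.\qedhere
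\]
\end{proof}

\begin{theorem}\label{th-closed}
Assume (A1) and (A5). Then (A4$'$) holds if and only if (R) holds and the map $u\mapsto\Pi(\tau)^{1/2}X^{0,u}(\tau)$ has closed range. In particular, for $\tau=0$, (A4$'$) is equivalent to (R).
\end{theorem}
\begin{proof}
Suppose first that (R) holds, and put $\bar\Gamma=(I_\ell-P_V)\Gamma$. Lemma \ref{lem-reach} gives the orthogonal decomposition
\[
\Ran\Gamma=\cY(V)\oplus\Ran\bar\Gamma.
\]
The restriction $u|_{[0,\tau)}$ and the process $v=(u-\Theta X^{0,u})|_{[\tau,T]}$ can be prescribed independently and arbitrarily. By \eqref{square},
\[
\|\bar\Gamma u\|^2=\|\Pi(\tau)^{1/2}X^{0,u}(\tau)\|^2+\|\Delta^{1/2}v\|^2.
\]
So $\Ran\bar\Gamma$ is isometric to the product of the range in the statement and the range of $v\mapsto\Delta^{1/2}v$. The latter is closed, because $\Delta$ is continuous and of constant rank on a compact interval. This proves the equivalence when (R) holds.

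It remains to show that (A4$'$) implies (R). Let $\Gamma$ have gap $\gamma$.

\emph{Step 1: near $T$, the first block determines the second.} For a trajectory with $X(s)=D(s)\eta$,
\[
M_2X(T)=M_2D(s)\eta+\int_s^TM_2(AX+Bu)\,dt+\int_s^TM_2(CX+Du)\,dW.
\]
Here $\sup_t\E|X(t)|^2\le c\|(\eta,u)\|^2$ with $c$ independent of $s$, and $M_2D(T)=0$. Hence $\|M_2X(T)\|\le\varepsilon(s)\|(\eta,u)\|$, where $\varepsilon(s)\to0$ as $s\to T$. Apply this to the preimage of least norm. By Lemma \ref{lem-gap},
\begin{equation}\label{cone}
\|y_2\|\le\gamma^{-1}\varepsilon(s)\|y\|\qquad\text{for all }y\in\Ran\Gamma_s.
\end{equation}
Choose $t_1\in[t_0,T)$ with $\varepsilon<\gamma$ on $[t_1,T)$. For $s$ in this interval, an element of $\Ran\Gamma_s$ with $y_1=0$ is zero.

\emph{Step 2: all $V$-valued targets are reachable.} Let $z\in\cY(V)$. For $s\in[t_1,T)$, take the control $u^s$ of Lemma \ref{lem-block}(ii) and put $y^s=\Gamma u^s$. Then $y^s_1=z$, and $y^s\in\Ran\Gamma_{s'}$ for every $s'\in(\tau,s]$. By Step 1 at time $t_1$, the vector $y^s$ does not depend on $s$. Letting $s\to T$ in \eqref{cone} shows that its second block is zero. Therefore
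\begin{equation}\label{incl}
\cY(V)\subset\Ran\Gamma_s\qquad(\tau<s<T).
\end{equation}
Suppose that $s\ge t_1$, $y\in\Ran\Gamma_s$ and $y_1\in V$ a.s. Then $y-(y_1,0)\in\Ran\Gamma_s$, so $y_2=0$ by Step 1. Together with Lemma \ref{lem-block}(i), this gives, for trajectories on $[s,T]$ with $s\in[t_1,T)$,
\begin{equation}\label{key}
X(s)=D(s)\eta,\quad \bar N(s)D(s)\eta=0,\quad \bar N(CX+Du)=0\quad\Longrightarrow\quad\bar MX(T)=0.
\end{equation}

\emph{Step 3: a regular solution near $T$.} Of the preceding steps we use only \eqref{key}. Put $\Theta_0=-F\bar NC$, so that $\bar N(C+D\Theta_0)=0$. Call a control \emph{reduced} if $u=\Theta_0X+Fv$ with $v\in L^2_{\mathbb F}(s,T;\R^p)$. Let
\[
\mathcal H(\xi,u)=2\langle\Pi\xi,A\xi+Bu\rangle+\langle\Pi(C\xi+Du),C\xi+Du\rangle,
\]
and consider
\begin{equation}\label{red}
\langle\dot\Pi\xi,\xi\rangle+\min_{v\in\R^p}\mathcal H(\xi,\Theta_0\xi+Fv)=0\quad(\xi\in\R^n),\qquad \Pi(T)=\bar M^\top\bar M.
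\end{equation}
This is a smooth ordinary differential equation on the open set where $F^\top\Delta F>0$. The terminal point lies in that set, since $(O^\top,0)\bar MD(T)F(T)=I_p$. So there is a solution with $F^\top\Delta F>0$ on some $[t_2,T]$, where $t_1\le t_2<T$. By It\^o's formula, $\E\langle\Pi(s)X(s),X(s)\rangle$ is the minimum of $\E|\bar MX(T)|^2$ over the reduced controls. In particular $\Pi\ge0$.

Fix $s\in[t_2,T)$ and $\eta\in\ker(\bar N(s)D(s))$. By \eqref{key}, the reduced control $u=\Theta_0X$ steers $D(s)\eta$ to $\bar MX(T)=0$. Hence $\Pi(s)D(s)\eta=0$.

Next take $s'\in(s,T)$, $X(s)=0$ and
\[
u=\Theta_0X+(I_m-F\bar ND)\eta\,\mathbf 1_{[s,s']}.
\]
Again $\bar MX(T)=0$ by \eqref{key}. The control is reduced after $s'$, so $\Pi(s')X(s')=0$ a.s. Since $\E X(s')=(s'-s)B(s)\eta+o(s'-s)$, letting $s'\downarrow s$ gives $\Pi(s)B(s)\eta=0$.

Thus $\Pi B$ and $\Pi D$ vanish on $\ker(\bar ND)$, also at $T$ by continuity. As $F^\top\Delta F>0$, we get $\ker\Delta=\ker(\bar ND)$ and $\Rank\Delta=p$. Adding an element of $\ker(\bar ND)$ to $u$ does not change $\mathcal H(\xi,u)$. So the minimum in \eqref{red} equals the minimum over all $u\in\R^m$, and \eqref{red} becomes \eqref{ric}. Hence $\Pi$ is a regular solution on $[t_2,T]$.

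\emph{Step 4: analytic continuation.} Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $D(t)^\top\Pi D(t)$, and set $\mu_0=\infty$, $\mu_{m+1}=0$. Let $\mathcal O$ be the open set of pairs $(t,\Pi)$, with $t$ near $[\tau,T]$, such that $\mu_p>\max\{\mu_{p+1},0\}$. On $\mathcal O$, the spectral projection $P$ of $\Delta$ for its $p$ largest eigenvalues is analytic. So is $\Delta^\#=(\Delta P+I_m-P)^{-1}P$.

Replace $\Delta^\dagger$ by $\Delta^\#$ in \eqref{ric}. This gives an analytic equation on $\mathcal O$, which every regular solution satisfies. Continue the solution of Step 3 to its maximal interval $\mathcal I\subset[\tau,T]$ for this equation. The analytic functions $\Pi B(I_m-P)$ and $\Pi D(I_m-P)$ vanish on $[t_2,T]$, hence on $\mathcal I$. So $\Delta=\Delta P\ge0$ has rank $p$ and $\Delta^\#=\Delta^\dagger$. The solution is therefore regular on all of $\mathcal I$.

\emph{Step 5: the rank cannot drop.} Let $s\in\mathcal I\cap(\tau,T)$ and $\eta\in\Ran\Delta(s)$. Take the trajectory with $X(s)=D(s)\eta$ and $u=\Theta X$, and put $y=\bar MX(T)$. By \eqref{square}, $\|y\|^2=\langle\Delta(s)\eta,\eta\rangle$. By \eqref{incl},
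\[
y=MX(T)-P_VMX(T)\in\Ran\Gamma_s.
\]
Lemma \ref{lem-gap} gives $y=\Gamma_s(\eta',u')$ with $\gamma\|\eta'\|\le\|y\|$. The difference of the two trajectories ends in $\ker\bar M$. By \eqref{square}, $\Delta(s)(\eta-\eta')=0$ a.s. Thus $\eta$ is the orthogonal projection of $\eta'$ onto $\Ran\Delta(s)$, and
\[
\gamma^2|\eta|^2\le\gamma^2\|\eta'\|^2\le\langle\Delta(s)\eta,\eta\rangle.
\]
So $\mu_p\ge\gamma^2$ and $\mu_{p+1}=0$ along the solution. With \eqref{rep}, this confines $(s,\Pi(s))$ to a compact subset of $\mathcal O$. Hence $\mathcal I=[\tau,T]$, which is (R).
\end{proof}

\begin{remark}
The second condition in Theorem \ref{th-closed} is (A4$'$) for the horizon $\tau$ and the deterministic matrix $\Pi(\tau)^{1/2}$. So the theorem can be applied repeatedly, backward in time. This characterizes (A4$'$) whenever $M$ is deterministic and the coefficients are deterministic and analytic, up to the endpoints, on each interval of a finite partition.
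\end{remark}

The main result now follows.

\begin{theorem}\label{th-main}
Assume (A1), (A2), (A5) with $\tau=0$, and \eqref{conv}; recall that (A3) gives \eqref{conv} with $\rho_0=0$. Fix $x$, $\lambda^0$ and parameters satisfying \eqref{steps}. The following are equivalent.
\begin{enumerate}[(i)]
\item For every feasible target, $L_{\rho_0}$ has a saddle point.
\item For every feasible target, the ALM satisfies $\|u^k-\bar u\|=O(q^k)$ for some $q<1$.
\item Equation \eqref{ric} has a regular solution on $[0,T]$.
\end{enumerate}
When (iii) holds, the hypothesis \eqref{conv} follows from (A3$'$), and all conclusions of Theorems \ref{th-dual}(i) and \ref{th-alm}(i) hold.
\end{theorem}
\begin{proof}
Note that \eqref{conv} implies (A3$'$). Each statement is equivalent to (A4$'$): the first by Theorem \ref{th-dual}, the second by Theorem \ref{th-alm} with $\varepsilon_k=1/k$, and the third by Theorem \ref{th-closed}. The last sentence follows from Lemma \ref{lem-conv}.
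\end{proof}

The hypothesis of \cite{ZZ} is the case $V=\R^\ell$, in which $\Pi\equiv0$.

\begin{theorem}\label{th-onto}
Assume (A1) and (A5) with $\tau=0$. Then (A4) holds if and only if
\begin{equation}\label{rank}
\Rank(MD(T))=\ell\quad\text{and}\quad \Rank\big[\,K_{i_1}\cdots K_{i_j}H_i\ :\ 0\le j<\ell,\ \ i,i_1,\dots,i_j\ge0\,\big]=\ell.
\end{equation}
For constant coefficients this condition is independent of $T$, and the orders of the derivatives may be restricted by a bound depending only on $n,m,\ell$.
\end{theorem}
\begin{proof}
Condition \eqref{rank} says that $V=\R^\ell$, and it is sufficient by Lemma \ref{lem-block}(ii). Conversely, (A4) implies (R) by Theorem \ref{th-closed}. It also allows every initial state to be steered to $MX(T)=0$, so $\Pi(0)=0$ by \eqref{square}. Since $\Psi_0$ is invertible, \eqref{rep} gives $\bar M=0$. Thus $\cY=\Ran\Gamma\subset\cY(V)$, and $V=\R^\ell$.

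For constant coefficients, the pair $(N,(NDU)^{-1})$ solves an autonomous polynomial equation with terminal value $(M_1,I_\nu)$. Hence $K_i$ and $H_i$ are universal polynomials in the entries of $A,B,C,D,M_1,U$, and do not depend on $T$.

Adjoin variables $\xi,\zeta\in\R^\nu$. By Hilbert's basis theorem, there is $i_*$, depending only on the dimensions, such that the ideal generated by all $\xi^\top K_i\zeta$ and all entries of $\xi^\top H_i$ is generated by those with $i\le i_*$. Define $V'$ as in \eqref{V}, using only these orders. For $\xi\perp V'$ and $\zeta\in V'$ the generators vanish, so the whole ideal does. Therefore $V'$ contains every $\Ran H_i$ and is invariant under every $K_i$, which gives $V'=V$.
\end{proof}

The proof gives no explicit value of $i_*$. Unlike surjectivity, closedness can depend on the horizon.

\begin{theorem}\label{th-const}
Let $A,B,C,D,M$ be constant deterministic matrices.
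\begin{enumerate}[(i)]
\item There is $T^*\in[0,\infty]$ such that (A4$'$) holds if and only if $T<T^*$. It is the maximal length of existence of a regular solution of \eqref{ric}. If $MD$ has full row rank or full column rank, then $T^*>0$.
\item Let $M=I_n$. Put $\cS_0=\{0\}$,
\[
\cS_{j+1}=\cS_j+\{A\xi+Bu\ :\ \xi\in\cS_j,\ u\in\R^m,\ C\xi+Du\in\cS_j\},
\]
and $\cS=\cS_n$. Then $T^*=\infty$ if $\cS+C\cS\subset\Ran D$, and $T^*=0$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The space $V$ is independent of $T$, and \eqref{ric} is autonomous. If (R) holds for one horizon, it holds for smaller ones by restriction, and for slightly larger ones by Step 4 of the proof of Theorem \ref{th-closed}. This defines $T^*$.

If $\nu=\ell$, then \eqref{key} is contained in Lemma \ref{lem-block}(i), and Step 3 gives a local regular solution. If $\nu=m$, then $U$ is invertible, so $H=0$ and $V=\{0\}$. In this case $\Delta(T)>0$, and the local solution is again regular.

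(ii) The sequence $\cS_j$ is stationary from $j=n$ on. Thus $\cS$ is the smallest subspace such that
\begin{equation}\label{inv}
\xi\in\cS,\quad C\xi+Du\in\cS\quad\Longrightarrow\quad A\xi+Bu\in\cS.
\end{equation}

Suppose that $\cS+C\cS\subset\Ran D$. A constant feedback changes neither $\cS$ nor $\Ran\Gamma$, so we may assume $C\cS=\{0\}$. Then $A\cS\subset\cS$. Put $P'=I_n-P_{\cS}$, and split $u=u'+u''$ with $u''\in\ker(P'D)$ and $u'\perp\ker(P'D)$. By \eqref{inv}, $P'(A\xi+Bu)$ is a linear function of $P'\xi$ and $P'(C\xi+Du)$. So $P'X$ solves a homogeneous linear backward equation, with martingale integrand $P'CP'X+P'Du'$. By \eqref{bsde}, $\|u'\|\le c\|\Gamma u\|$.

Controls with $u'=0$ keep $X^{0,u}$ in $\cS$. For $y\in\cY(\cS)$, the equation
\[
dX=(AX+BD^\dagger Z)\,dt+Z\,dW,\qquad X(T)=y,
\]
has an $\cS$-valued solution, because $BD^\dagger\cS\subset\cS$ by \eqref{inv}. This solution is a state with a deterministic initial value and control $D^\dagger Z\in\ker(P'D)$. So the image under $\Gamma$ of $\{u'=0\}$ has finite codimension in $\cY(\cS)$. Being the range of a bounded operator, it is closed. Now if $\Gamma u_k$ converges, then $u_k'$ converges, and $\Gamma u_k''$ converges in this closed image. Hence $\Ran\Gamma$ is closed for every $T$.

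Conversely, let (R) hold for some $T$, and put $V_t=\ker\Pi(t)$. Here $V\subset\Ran D$. By \eqref{rep}, $\Psi_tV_t\subset V$ a.s., so $\dim V_t\le\dim V$. From $\Rank\Delta=p$ we get $\dim(V_t\cap\Ran D)=\dim V$. Hence $\dim V_t=\dim V$.

For $t<T$, \eqref{square} and Lemma \ref{lem-reach} show that $V_t$ is the set of states that can be steered to $0$ on $[t,T]$. Applying this also to shorter horizons gives $V_{t'}\subset V_t$ for $t<t'<T$. By dimension and continuity, $V_t=V$ for all $t$. Write \eqref{ric} as
\[
\dot\Pi+\Pi(A+B\Theta)+(A+B\Theta)^\top\Pi+(C+D\Theta)^\top\Pi(C+D\Theta)=0.
\]
For $\xi\in V$ we have $\Pi\xi=\dot\Pi\xi=0$. Taking the quadratic form at $\xi$ gives $(C+D\Theta)\xi\in V$. Applying the equation to $\xi$ then gives $(A+B\Theta)\xi\in V$. In particular $CV\subset\Ran D$. If also $C\xi+Du\in V$, then $u-\Theta\xi\in\ker\Delta\subset\ker(\Pi B)$, so $A\xi+Bu\in V$. Thus $V$ satisfies \eqref{inv}. It follows that $\cS\subset V$ and $\cS+C\cS\subset\Ran D$.
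\end{proof}

\begin{example}\label{ex1}
Let $M=(1,0)$, $\kappa\in\R$, and
\[
dX_1=(X_2+u_1)\,dt+u_1\,dW,\qquad dX_2=\kappa u_2\,dt+u_2\,dW.
\]
With $U=(1,0)^\top$ we find $N=(1,T-t)$, $K=1$ and $H=(0,(\kappa-1)(T-t))$. So (A4) holds exactly when $\kappa\ne1$. Its failure at $\kappa=1$ can be checked directly: \eqref{Y} gives
\[
\E\big[e^{-W(T)-T/2}X_1(T)\big]=x_1+Tx_2\qquad\text{for every control.}
\]
In the notation of \cite[Theorem 5.3]{ZZ}, with the identity change of controls, $A_1=A$ and $B_1=(0,\kappa)^\top$. The hypotheses of that theorem hold exactly when $\kappa\ne0$. They are therefore not sufficient ($\kappa=1$) and not necessary ($\kappa=0$).

For $\kappa=1$, the matrix $\Pi=e^{t-T}N^\top N$ is a regular solution, so $T^*=\infty$. Take $Q=0$, $G=0$ and $R=\operatorname{diag}(-1,1+T^2)$. Since $\ker\Gamma=\{u:u_1=-(T-t)u_2\}$, condition (A3$'$) holds. Theorem \ref{th-main} gives saddle points and linear convergence for large $\rho$, although both (A3) and (A4) fail.
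\end{example}

\begin{example}
Let $M=(1,0)$, $dX_1=X_2\,dt+u\,dW$ and $dX_2=-X_1\,dt$. Then
\[
N=(\cos(T-t),\sin(T-t)),\qquad V=\{0\},\qquad \Pi=N^\top N,\qquad \Delta=\cos^2(T-t).
\]
Hence $T^*=\pi/2$, in agreement with the formula $\Gamma u=\int_0^T\cos(T-t)u\,dW$. Take any cost satisfying (A2) and (A3). If $T<\pi/2$, every feasible target has a multiplier and the ALM converges linearly. If $T\ge\pi/2$, some feasible target has no multiplier, and no rate holds for all feasible targets.
\end{example}

\end{document}
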